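\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{A Two-Thirds Law for Uniform Convergence in Offline Policy Evaluation for Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform convergence in \emph{offline policy evaluation} (OPE) asks for the values of all policies in a class $\Pi$ from one dataset. The standard episode complexity grows linearly in $D=\log|\Pi|$, as it does in supervised learning. We show that in a Markov decision process this linear growth is caused by rare transitions, and that without them the correct exponent is $2/3$. If every nonzero transition probability is at least $p\ge 1/D$, the model-based plug-in estimator is uniformly $\epsilon$-accurate after
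\[
\wt O\left(\frac{H^2}{d_m\epsilon^2}\,\min\left\{\frac{D^{2/3}}{p^{1/3}},\ \frac Hp\right\}\right)
\]
episodes, where $H$ is the horizon and $d_m$ is the minimal occupancy of the logging policy. A lower bound for all estimators matches this up to logarithms. For the class of all policies on $S$ states, uniform OPE and offline learning both cost $\wt O(H^{8/3}S^{2/3}/p^{1/3}d_m\epsilon^2)$. This beats the worst-case learning rate $H^3/d_m\epsilon^2$ when $S^2\ll pH$, and both the threshold and the exponent $8/3$ are sharp. Policy evaluation with stationary transitions has the sharp horizon exponents $8/3$ (finite horizon) and $5/2$ (discounted) in place of $3$. The main tool is a companion to the law of total variance that holds in every MDP.
\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) works with $n$ episodes collected by a logging policy $\mu$. In \emph{offline policy evaluation} (OPE) the task is to estimate the value $v^\pi$ of a given policy. In \emph{offline learning} it is to find a policy of nearly maximal value. \citet{yin2021near} connected the two through \emph{uniform OPE}, which requires
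\[
\sup_{\pi\in\Pi}|\wh v^\pi-v^\pi|\le\epsilon
\]
for a whole class $\Pi$. For time-inhomogeneous tabular MDPs they showed that one policy can be evaluated with $\wt O(H^2/d_m\epsilon^2)$ episodes, to leading order. A union bound multiplies this by $\log|\Pi|$, giving $\wt O(H^3S/d_m\epsilon^2)$ for all deterministic policies. They also showed that learning costs $\wt\Theta(H^3/d_m\epsilon^2)$. Their broader question was how the complexity of a policy class should enter the statistical theory of RL, and how it interacts with the number of states and the horizon.

\noindent\textbf{The Motivation.} These rates suggest that the answer is the one from supervised learning: pay in proportion to the dimension of the class. The hard instances, however, rely on transition probabilities that vanish as the problem grows. The learning lower bound of \citet{yin2021near} leaves a chain with probability $1/H$ per step. The factor $S$ in the lower bound of \citet{yin2021optimal} comes from estimating a distribution with $S$ possible successors.

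Many environments have no such transitions. In a slippery gridworld, a game played with dice, or a deterministic simulator with sticky actions \citep{machado2018}, every transition that can happen has constant probability. Unlikely events still occur there, but only as long sequences of likely steps. We show that these environments obey different laws, and we determine how the new rates pass into the old ones as the smallest nonzero transition probability $p$ decreases.

\noindent\textbf{Our contribution.}
\begin{itemize}
\itemsep1pt
\item We prove a \emph{three-halves law} that holds for every MDP and every Markov policy (Lemma~\ref{lem:law}). It yields a simulation lemma in which model errors accumulate in the $\ell_3$ norm (Lemma~\ref{lem:sim}).

\item For any class with $\log|\Pi|\le D$, where $D\ge1/p$, the plug-in estimator achieves uniform OPE with $\wt O\big(H^2\min\{(D^2/p)^{1/3},H/p\}/d_m\epsilon^2\big)$ episodes (Theorem~\ref{thm:upper}). There is no burn-in and no data splitting. In the worst case over classes of this size, no estimator does better (Theorem~\ref{thm:lower}).

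\item For the class of all policies, uniform OPE and learning cost $\wt O(H^{8/3}S^{2/3}/p^{1/3}d_m\epsilon^2)$. For $S\le\sqrt{pH}$ we prove a lower bound that matches up to logarithms when $S\ge H^{\Omega(1)}$, and up to $H^{o(1)}$ when $S\gg\log H$. For $S\ge\sqrt{pH}$ the cubic learning rate returns (Theorem~\ref{thm:learnlower}).

\item With stationary transitions, evaluating one policy takes $\wt\Theta(H^{8/3}/p^{1/3}\epsilon^2)$ samples per state-action pair over a finite horizon, and $\wt\Theta(H^{5/2}/p^{1/2}\epsilon^2)$ under the discount $1-1/H$ (Theorem~\ref{thm:stationary}). These upper bounds hold for any number of states.
\end{itemize}

\noindent\textbf{Related work.} Three lines of work are closest to ours.

\textbf{1. Tabular sample complexity:} The cubic horizon dependence, and its proof by the law of total variance, go back to \citet{azar2013}. It has since been established for plug-in planning over wider ranges of accuracy \citep{agarwal2020,li2020}, under partial coverage \citep{li2024}, and up to constant factors \citep{zurek2026}. \citet{yin2021optimal} showed that model-based uniform OPE over all policies costs an extra factor $S$, and \citet{ridel2026} proved a tight lower bound for the related reward-free problem. Instance-dependent bounds for evaluation are known \citep{pananjady2021,khamaru2021}. They are expressed through variance functionals, and Theorem~\ref{thm:stationary} determines how large the relevant functional can be for a given $p$. The parameter $p$ is standard in statistical model checking \citep{ashok2019}.

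\textbf{2. Simulation lemmas:} The lemma of \citet{kearns2002} sums the total variation errors of the individual steps. \citet{lobel2024} found its exact form for that error measure. \citet{ocinneide1993} bounded the effect of relative errors on the stationary distribution of a homogeneous chain.

\textbf{3. Cube-root phenomena:} Our potential function combines the variance with the mean absolute difference of two independent draws. We take this pair from \citet{paterson2009}, who used it to show that spreading a point mass to distance $k$ takes $\Omega(k^3)$ local moves. The exponent $1/3$ also appears in the coin problem for branching programs \citep{brody2010}, where \citet{braverman2021} located a threshold at bias $n^{-1/3}$. Our lower bound for few states follows their idea of recursing without a stack. It uses saturating counters \citep{hellman1970} where they use majority gates. To our knowledge, the sublinear dependence on the policy class and the horizon exponents above are new.

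\section{Problem setup and method}

An episodic MDP $M$ has $S$ states, $A$ actions, horizon $H$, initial distribution $d_1$, transitions $P_h(\cdot|s,a)$ and mean rewards $r_h(s,a)$. Unless we say otherwise, policies are Markov, and they may be randomized and time-dependent. We write $V_h^\pi$ for the value function, with $V^\pi_{H+1}=0$, and $v^\pi=\langle d_1,V_1^\pi\rangle$.

We call $c=(h,s,a)$ a \emph{cell} of step $h$. Its transition law is $P_c$, its mean reward is $r_c$, and $\pi$ visits it with probability $d^\pi_c$. The notation $P_cf$ means $\sum_{s'}P_c(s')f(s')$. Under $P_c$, the symbol $V^\pi$ always stands for $V^\pi_{h+1}$. The data are $n$ independent episodes of $\mu$. Throughout, $C$ and $c_0<1$ denote positive universal constants.

\subsection{Uniform convergence problems}

\noindent\textbf{Finite policy classes.} Here $\Pi$ is any finite set of policies fixed in advance. This covers every class of deterministic policies. If such a class has Natarajan dimension $d$, then $\log|\Pi|\le d\log(HSA^2)$ \citep{natarajan1989}.

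\noindent\textbf{The global policy class.} Here $\Pi$ contains all policies, deterministic or randomized.

\subsection{Assumptions}

\begin{assumption}[Rewards]\label{as:reward}
All rewards lie in $[0,1]$.
\end{assumption}

\begin{assumption}[Coverage]\label{as:cover}
Call a cell \emph{relevant} if some policy in $\Pi$ visits it with positive probability. Every relevant cell has $d^\mu_c\ge d_m$.
\end{assumption}

\begin{assumption}[Smallest transition probability]\label{as:p}
Each $P_c(s')$ is either $0$ or at least $p$.
\end{assumption}

The first two correspond to the assumptions of \citet{yin2021near}. Every finite MDP satisfies the third for some $p$. It allows deterministic moves and absorbing states, implies no mixing, and places no restriction on $d_1$. For the lower bounds, $\mathcal M(p,d_m)$ denotes the set of pairs $(M,\mu)$ that satisfy all three assumptions for the global class.

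\subsection{Method: the plug-in estimator}

Let $n_c$ be the number of visits to cell $c$. Let $\wh P_c$ and $\wh r_c$ be the empirical next-state law and mean reward of these visits, both zero if $n_c=0$. Let $\wh d_1$ be the empirical initial law. The estimate $\wh v^\pi\in[0,H]$ is the value of $\pi$ under $(\wh d_1,\wh P,\wh r)$. This is the OPEMA estimator of \citet{yin2021near}. It does not use $p$, $d_m$, $\mu$ or $\Pi$.

\section{Main results for Uniform OPE}

All longer proofs are in the appendix. The two lemmas that follow use only Assumption~\ref{as:reward}.

\begin{lemma}[three-halves law]\label{lem:law}
For every MDP and every policy $\pi$,
\[
\sum_c (d_c^\pi)^{3/2}\,P_c\big|V^\pi-P_cV^\pi\big|^{3/2}\le 2H^{3/2}.
\]
\end{lemma}

\begin{remark}\label{rem:influence}
The sampling noise in $\wh P_c(s')$ enters $\wh v^\pi$, to first order, with weight
\[
x_{c,s'}=d^\pi_c\sqrt{P_c(s')}\,\big|V^\pi(s')-P_cV^\pi\big|.
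\]
The law of total variance gives $\|x\|_2\le H$. Under Assumption~\ref{as:p}, Lemma~\ref{lem:law} gives $\|x\|_{3/2}\le2Hp^{-1/6}$. So a policy that depends on many transitions must depend on each of them more weakly than the variance bound allows.
\end{remark}

For distributions $P\ll P'$, write $\chi^3(P\|P')=\sum_{s}P'(s)\,|P(s)/P'(s)-1|^3$.

\begin{lemma}[cubic simulation lemma]\label{lem:sim}
Let $M$ and $M'$ differ only in their transitions, with $P_c\ll P'_c$ for all $c$. For every policy $\pi$,
\[
|v^\pi_M-v^\pi_{M'}|\le 3H\Big(\sum_{c}\chi^3(P_c\|P'_c)\Big)^{1/3},
\]
where the sum is over the cells that $\pi$ visits with positive probability in $M'$.
\end{lemma}

\subsection{Uniform OPE for finite policy classes}

Define
\[
\iota=\log\frac{16HS^2A}{\delta},\qquad \Psi(D)=\min\left\{\Big(\frac{D^2}{p}\Big)^{1/3},\ \frac Hp\right\}.
\]

\begin{theorem}[two-thirds law]\label{thm:upper}
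Let $\Pi$ be finite and let $D=\max\{\log(8|\Pi|/\delta),1/p\}$. Under Assumptions~\ref{as:reward}--\ref{as:p}, for every $n\ge1$, with probability at least $1-\delta$,
\[
\sup_{\pi\in\Pi}|\wh v^\pi-v^\pi|\le 60H\sqrt{\frac{\iota\,\Psi(D)}{n\,d_m}}.
\]
\end{theorem}

For constant $p$, a class of Natarajan dimension $d$ can therefore be evaluated with $\wt O(H^2d^{2/3}/d_m\epsilon^2)$ episodes. Standard arguments give $\min\{D,H/p\}$ in place of $\Psi(D)$: the first term by a union bound and the second by Pinsker's inequality. The theorem improves on both throughout the range $1/p\ll D\ll H^{3/2}/p$.

\subsection{Uniform OPE for the global policy class}

\begin{corollary}\label{cor:global}
Let $\Pi$ be the global class and $p\ge1/(HS)$. Under Assumptions~\ref{as:reward}--\ref{as:p}, the plug-in estimator is uniformly $\epsilon$-accurate with probability $1-\delta$ after
\[
n=\wt O\left(\frac{H^{8/3}S^{2/3}}{p^{1/3}\,d_m\,\epsilon^2}\right)\quad\text{episodes.}
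\]
\end{corollary}

Indeed, $\wh v^\pi-v^\pi$ is affine in each $\pi_h(\cdot|s)$, so its absolute value is maximized by one of the $A^{HS}$ deterministic policies, and Theorem~\ref{thm:upper} applies. At $p=1/(HS)$ we recover the earlier rate $\wt O(H^3S/d_m\epsilon^2)$.

\subsection{Uniform OPE with occasional rare transitions}

Rare transitions are harmless as long as a typical episode contains none.

\begin{theorem}\label{thm:robust}
Drop Assumption~\ref{as:p} from Theorem~\ref{thm:upper} and fix any $p\in(0,1]$. Suppose that under each $\pi\in\Pi$, the chance that an episode contains a transition of probability below $p$ is at most $\rho$. Then a pruned plug-in estimator has uniform error at most
$CH\sqrt{\iota\Psi(D)/(nd_m)}+4H\rho$ with probability at least $1-2\delta$.
\end{theorem}

\subsection{Information-theoretical lower bound}

\begin{theorem}\label{thm:lower}
Let $p\le1/5$, $D\ge4/p$, $H\ge80$, $S\ge\sqrt H/p$, $A\ge3$ and $d_m\le1/(SA)$. There is a class $\Pi$ of at most $2^D$ deterministic policies such that, for every $n$,
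\[
\inf_{\wh v}\ \sup_{(M,\mu)\in\mathcal M(p,d_m)}\E\sup_{\pi\in\Pi}|\wh v^\pi-v^\pi|\ \ge\ c_0H\min\left\{1,\sqrt{\frac{\Psi(D)}{n\,d_m}}\right\}.
\]
The infimum is over all estimators.
\end{theorem}

\noindent\textbf{On optimality.} Taking $\delta=\epsilon/H$ turns Theorem~\ref{thm:upper} into a bound on the expected error and changes only logarithms. The worst-case episode complexity of uniform OPE over classes of size $2^D$ is thus $\wt\Theta(H^2\Psi(D)/d_m\epsilon^2)$, for all $\epsilon$ up to a constant multiple of $H$.

\section{Main results for offline learning}

If $\wh\pi\in\Pi$ satisfies $\wh v^{\wh\pi}\ge\max_\Pi\wh v^\pi-\epsilon_{\rm opt}$, then
\begin{equation}\label{eq:erm}
\max_{\pi\in\Pi}v^\pi-v^{\wh\pi}\le 2\sup_{\pi\in\Pi}|\wh v^\pi-v^\pi|+\epsilon_{\rm opt}.
\end{equation}
Theorem~\ref{thm:upper} and Corollary~\ref{cor:global} therefore give the same rates for learning, with any planner and any $\epsilon_{\rm opt}$. For the converse, let
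\[
\mathfrak R(\Pi)=\inf_{\wh\pi}\ \sup_{(M,\mu)\in\mathcal M(p,d_m)}\E\Big[\max_{\pi\in\Pi}v^\pi-v^{\wh\pi}\Big].
\]
Here the learner may output any policy, including a history-dependent one outside $\Pi$.

\begin{theorem}\label{thm:learnlower}
Let $p\le1/5$ and $A\ge3$.
\begin{enumerate}
\item Suppose $D\ge4/p$, $H\ge2(D^2/p)^{1/3}$, $S\ge(2pD)^{1/3}$ and $d_m\le1/(SA)$. Then some class of at most $2^D$ deterministic policies has
\[
\mathfrak R(\Pi)\ge c_0H\min\left\{1,\sqrt{\frac{(D^2/p)^{1/3}}{n\,d_m}}\right\}.
\]
\item Suppose $8\log_2H\le S\le\sqrt{pH}$ and $d_m\le 1/(A(HS)^{1/3})$. Then the global class has
\[
\mathfrak R(\Pi)\ge c_0^{L_0}H\min\left\{1,\sqrt{\frac{(H^2S^2/p)^{1/3}}{n\,d_m}}\right\},\qquad L_0=2+\frac{\log H}{\log\big(S/(4\log_2H)\big)}.
\]
\end{enumerate}
By \eqref{eq:erm}, half of each bound is also a lower bound for uniform OPE.
\end{theorem}

\noindent\textbf{When learning is cubic in the horizon.} Let $6/H\le p\le1/5$. If $S\ge\sqrt{pH}$, Part~1 with $D=\sqrt p\,(H/2)^{3/2}$ shows that learning needs $\Omega(H^3/d_m\epsilon^2)$ episodes. This matches the upper bound of \citet[Theorem~4.1]{yin2021near}. In Part~2, the factor $c_0^{L_0}$ is a constant when $S\ge H^\alpha$ for fixed $\alpha>0$, and it is $H^{-o(1)}$ when $S/\log H\to\infty$. So for $S\ge H^\alpha$, large $H$, $\epsilon\le1$ and $d_m$ as in the theorem, the episode complexity of learning an $\epsilon$-optimal policy is
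\[
\wt\Theta\left(\frac{1}{d_m\epsilon^2}\min\left\{H^3,\ \frac{H^{8/3}S^{2/3}}{p^{1/3}}\right\}\right).
\]
Below the threshold $S=\sqrt{pH}$, evaluating every policy costs no more than finding one good policy, up to logarithms.

\begin{table}[t]
\centering
\caption{Leading terms, without logarithms. The first three rows count episodes in units of $1/d_m\epsilon^2$. The last two count samples per state-action pair in units of $1/\epsilon^2$.}
\label{table}
\smallskip
\begin{tabular}{llll}
\toprule
Task & Earlier bound & This paper & Equal at\\
\midrule
Uniform OPE, $\log|\Pi|=D$ & $H^2D$ & $H^2D^{2/3}p^{-1/3}$ & $p=1/D$\\
Uniform OPE, all policies & $H^3S$ & $H^{8/3}S^{2/3}p^{-1/3}$ & $p=1/(HS)$\\
Learning, all policies & $H^3$ & $H^{8/3}S^{2/3}p^{-1/3}$ & $p=S^2/H$\\
Evaluation, stationary transitions & $H^3$ & $H^{8/3}p^{-1/3}$ & $p=1/H$\\
Evaluation, discounted & $H^3$ & $H^{5/2}p^{-1/2}$ & $p=1/H$\\
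\bottomrule
\end{tabular}
\end{table}

\section{Main results for stationary transitions}

Now let $P$ be independent of $h$ and let the rewards be known. The data are $N$ independent next states for each pair $(s,a)$. We evaluate one fixed policy in two models.
\begin{itemize}
\itemsep1pt
\item \emph{Finite horizon.} The policy may depend on time. Set $\Gamma=H^{8/3}p^{-1/3}$.
\item \emph{Discounted.} The discount is $\gamma=1-1/H$ and the policy is stationary. Set $\Gamma=H^{5/2}p^{-1/2}$.
\end{itemize}

\begin{theorem}\label{thm:stationary}
In either model, let Assumptions~\ref{as:reward} and~\ref{as:p} hold, with $p\ge1/H$ and $\epsilon\le1$. If $N\ge100\,\iota\,\Gamma/\epsilon^2$, the plug-in estimator has $\|\wh V^\pi-V^\pi\|_\infty\le\epsilon$ with probability at least $1-\delta$.

Conversely, let $C/H\le p\le1/5$ and $S,A\ge C\sqrt H$. Any estimator of $v^\pi$ that is $\epsilon$-accurate with probability $3/4$ on every such MDP and policy needs $N\ge c_0\Gamma/\epsilon^2$.
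\end{theorem}

Table~\ref{table} collects the rates.

\section{Proof overview}

For a random variable $X$ with independent copy $X'$, let $\Phi(X)=\Var X+\E|X-X'|$. We follow $\Phi(V_h^\pi(s_h))$ along an episode. Suppose a cell of occupancy $d$ moves the value by about $\Delta$. The variance then grows by $d\Delta^2$, which is the law of total variance. The second term grows by $d^2\Delta$, because two independent runs meet in this cell with probability $d^2$ and then separate. Since $\Phi$ is bounded and $d\Delta^2+d^2\Delta\ge2(d\Delta)^{3/2}$, Lemma~\ref{lem:law} follows.

For Theorem~\ref{thm:upper}, we split the weights $x$ of Remark~\ref{rem:influence} into large and small ones, as \citet{montgomery1990} does for Rademacher sums. The large weights have $\ell_1$ norm at most $D^{1/3}\|x\|_{3/2}$. We control them by entrywise bounds on $\wh P-P$, which do not involve the policy. The small weights have $\ell_2$ norm at most $D^{-1/6}\|x\|_{3/2}$. Only they pay the factor $\sqrt D$ of the union bound.

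In the exact error decomposition, however, $x$ mixes \emph{empirical} occupancies with \emph{true} values, so Lemma~\ref{lem:law} does not apply to it. We show that the law survives this mismatch up to a martingale with the same weights (Lemma~\ref{lem:potential}). A stopping argument then bounds the weights and the martingale together.

The lower bounds use a random walk on $k$ sites. With order $k^3$ time-site pairs, it turns a bias $\beta$ in each step into a change of order $k\beta$ in the outcome. We hide an independent sign in each pair. Lemma~\ref{lem:sim} shows that a learner who knows little about the signs cannot collect this gain.

\section{Discussion}

\noindent\textbf{The simulation of Yin, Bai and Wang.} The experiment in Section~6 of \citet{yin2021near} is offered as evidence for an error of order $\sqrt{H^3/nd_m}$. Its MDP has $S=A=2$ and $p=1/4$. By Theorem~\ref{thm:upper}, its uniform error and suboptimality are $\wt O(H^{4/3}/\sqrt{nd_m})$ for all $H$ and $n$. Their worst-case rate is correct, but that family does not attain it as $H$ grows.

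\noindent\textbf{The role of coverage.} The gain comes from cells that the target policy seldom visits and that the data still cover. It is a feature of uniform coverage and of generative models. The cubic lower bound for online RL of \citet{domingues2021} needs no rare transitions, so no such gain is possible there.

\noindent\textbf{What remains open.} Our lower bounds concern the hardest class of a given size and the global class. Particular classes can be easier. Theorem~\ref{thm:learnlower} does not cover the global class when $S=O(\log H)$ and $p$ is constant. For bounded $S$, the coin problem \citep{brody2010} suggests a smaller rate.

\section{Conclusion}

Without rare transitions, the cost of uniform convergence in offline RL grows as the two-thirds power of the complexity of the policy class, and the plug-in estimator attains this rate without tuning. The same mechanism identifies when learning and evaluation are cubic in the horizon, and gives the sharp exponents $8/3$ and $5/2$ when they are not.

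\appendix
\clearpage
\begin{center}{\LARGE Appendix}\end{center}

\section{Technical lemmas}

\begin{lemma}[Chernoff bounds]\label{lem:chernoff}
Let $X$ be binomial with mean $m$, and let $0<\eta\le1$. Then $\Prob(X\le(1-\eta)m)\le e^{-\eta^2m/2}$ and $\Prob(X\ge(1+\eta)m)\le e^{-\eta^2m/3}$.
\end{lemma}

\begin{lemma}[\citealp{freedman1975}]\label{lem:freedman}
Let $X_1,\dots,X_m$ be martingale differences with $|X_i|\le b$, whose conditional variances sum to at most $\sigma^2$ almost surely. For $t>0$, with probability at least $1-2e^{-t}$,
$|\sum_iX_i|\le\sqrt{2\sigma^2t}+\tfrac23bt$.
\end{lemma}

We also use the inequalities of Hoeffding and Pinsker, the bound $\KL\le\chi^2$, and the fact that merging outcomes does not increase $\chi^2$ or $\chi^3$.

\section{Some preparations: proofs of Lemmas~\ref{lem:law} and~\ref{lem:sim}}\label{app:prep}

In this appendix and the next, we divide all rewards by $H$. Thus $r_c\in[0,1/H]$ and all values lie in $[0,1]$. The notation $c\le t$ means that $c$ belongs to one of the first $t$ steps.

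Fix $\pi$ and let $V$ be its value function in $M$. Let $M'=(d_1',P',r')$ be another MDP on the same states and actions, and let $d'_c$ be the occupancy of $\pi$ in $M'$. Put
\[
z_c=P_cV,\qquad y_c=P'_cV,\qquad \xi_c=y_c-z_c .
\]
In $M'$, the mean of $V_{h+1}(s_{h+1})-V_h(s_h)$ is the sum of $d'_c(\xi_c-r_c)$ over the cells of step $h$. Summing over $h$ gives the decomposition of \citet[Lemma~3.1]{yin2021near}:
\begin{equation}\label{eq:decomp}
v^\pi_{M'}-v^\pi_M=\langle d_1'-d_1,V_1\rangle+\sum_cd'_c(r'_c-r_c)+\sum_cd'_c\xi_c .
\end{equation}

Let $\psi(x)=|x|+x^2/2$, with the subgradient $\psi'(x)=\mathrm{sgn}(x)+x$, where $\mathrm{sgn}(0)=0$. Define
\begin{equation}\label{eq:u}
u_c=\frac12\sum_bd'_b\,\psi'(z_c-z_b)\in[-1,1],
\end{equation}
where $b$ runs over the cells of the same step as $c$. Note that $u_c$ depends on $P'$ only through earlier steps.

\begin{lemma}\label{lem:potential}
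For every $t\le H$,
\[
W_t:=\sum_{c\le t}(d'_c)^{3/2}P'_c|V-y_c|^{3/2}\ \le\ 2-2\sum_{c\le t}d'_cu_c\xi_c .
\]
\end{lemma}

\begin{proof}
For $X\in[0,1]$ with independent copy $X'$, let
\[
\Phi(X)=\E\psi(X-X')=\E|X-X'|+\Var X\in[0,3/2].
\]
Run $\pi$ in $M'$ and set $\Phi_h=\Phi(V_h(s_h))$. Fix $h$. Let $J$ be the cell visited at step $h$, and let $Y=V_{h+1}(s_{h+1})$. All sums below are over cells of step $h$.

First, $\Var Y=\Var(y_J)+\sum_cd'_cP'_c|V-y_c|^2$. Next, let $(J',Y')$ be an independent copy of $(J,Y)$. Given $J=c$ and $J'=b$, Jensen's inequality bounds the mean of $|Y-Y'|$ below by $|y_c-y_b|$ if $b\ne c$, and by $P'_c|V-y_c|$ if $b=c$. Hence
\[
\E|Y-Y'|\ge\E|y_J-y_{J'}|+\sum_c(d'_c)^2P'_c|V-y_c| .
\]
Add the two relations and use $d\Delta^2+d^2\Delta\ge2(d\Delta)^{3/2}$ for $d,\Delta\ge0$. This gives
\begin{equation}\label{eq:step1}
\Phi_{h+1}\ge\Phi(y_J)+2(W_h-W_{h-1}).
\end{equation}
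Since $\psi$ is convex and $\psi'$ is odd,
\begin{equation}\label{eq:step2}
\Phi(y_J)\ge\Phi(z_J)+\sum_{c,b}d'_cd'_b\,\psi'(z_c-z_b)(\xi_c-\xi_b)=\Phi(z_J)+4\sum_cd'_cu_c\xi_c .
\end{equation}
Finally, $\psi$ is $2$-Lipschitz on $[-1,1]$, and the Bellman equation says $\E[r_J+z_J\,|\,s_h]=V_h(s_h)$. By Jensen's inequality,
\begin{equation}\label{eq:step3}
\Phi(z_J)\ge\Phi(r_J+z_J)-2/H\ge\Phi_h-2/H .
\end{equation}
Summing \eqref{eq:step1}--\eqref{eq:step3} over $h\le t$ yields $2W_t\le\frac32+2-4\sum_{c\le t}d'_cu_c\xi_c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
Take $M'=M$, so that $\xi=0$, and undo the normalization.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Let $\mathcal E^3$ be the sum in the statement and let $X=\sum_cd'_c|\xi_c|$. By \eqref{eq:decomp}, the two values differ by at most $\min\{1,X\}$. We have $\xi_c=P'_c[(1-P_c/P'_c)(V-y_c)]$. H\"older's inequality over the pairs $(c,s')$, followed by Lemma~\ref{lem:potential}, gives
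\[
X\le\mathcal E\,W_H^{2/3}\le\mathcal E\,(2+2X)^{2/3}.
\]
If $X\le1$, then $X\le4^{2/3}\mathcal E$. If $X>1$, then $1<X^{1/3}\le4^{2/3}\mathcal E$. In both cases $\min\{1,X\}\le3\mathcal E$.
\end{proof}

\section{Proof of uniform convergence: Theorems~\ref{thm:upper} and~\ref{thm:robust}}\label{app:upper}

Write $\Psi=\Psi(D)$ and $N=nd_m/2$. The normalized error is at most $1$, so we may assume
\begin{equation}\label{eq:nontrivial}
60\sqrt{\iota\Psi/(nd_m)}\le1 .
\end{equation}
Since $\Psi\ge1/p$, this implies $Np\ge1800\,\iota$.

\subsection{An event that does not involve the policy}\label{app:event}

Let $\mathcal F_h$ be generated by the states and actions of all episodes up to step $h$. Given $\mathcal F_h$, the counts of step $h$ are fixed. The next states are then independent, and each follows the law $P_c$ of its cell.

Following \citet{yin2021near}, set $\wt P_c=\wh P_c$ if $n_c\ge N$ and $\wt P_c=P_c$ otherwise. An \emph{edge} is a pair $e=(c,s')$ with $P_e:=P_c(s')>0$. Let $E$ be the event that
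\begin{enumerate}
\itemsep0pt
\item[(i)] every relevant cell has $n_c\ge N$ and $|\wh r_c-r_c|\le H^{-1}\sqrt{\iota/N}$;
\item[(ii)] every edge has $|\wt P_e-P_e|\le\sqrt{3P_e\iota/N}$, and hence $\wt P_e\ge P_e/2$;
\item[(iii)] $\|\wh d_1-d_1\|_1\le2\sqrt{\iota/N}$.
\end{enumerate}
For (i) and (ii), apply Lemma~\ref{lem:chernoff} to the counts. Then apply Hoeffding's inequality and Lemma~\ref{lem:chernoff} conditionally on $\mathcal F_h$. For (iii), every possible initial state has $d_1(s)\ge d_m$, so Lemma~\ref{lem:chernoff} bounds its relative error by $\sqrt{3\iota/(nd_m)}$. Altogether $\Prob(E^c)\le7HS^2Ae^{-\iota}\le\delta/2$.

Fix $\pi\in\Pi$. Use the notation of Appendix~\ref{app:prep} with $(d'_1,P')=(\wh d_1,\wt P)$, and write $\wt d_c$ for $d'_c$. Every cell with $\wt d_c>0$ is relevant. So on $E$, the estimate $\wh v^\pi$ is the value of $\pi$ under $(\wh d_1,\wt P,\wh r)$, and \eqref{eq:decomp} gives
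\begin{equation}\label{eq:reduce}
|\wh v^\pi-v^\pi|\le3\sqrt{\iota/N}+\Big|\sum_c\wt d_c\xi_c\Big| .
\end{equation}
As $38\sqrt2<60$, it suffices to bound the last term by $35\sqrt{\iota\Psi/N}$ for all $\pi\in\Pi$.

That term is the difference between the values under $(\wh d_1,\wt P,r)$ and $(\wh d_1,P,r)$. Each cell has at most $1/p$ edges, so (ii) gives $\KL(\wt P_c\|P_c)\le3\iota/(Np)$. By the chain rule and Pinsker's inequality, the term is at most $\sqrt{3H\iota/(2Np)}$. This settles the case $\Psi=H/p$. From now on $\Psi=(D^2/p)^{1/3}$.

\subsection{Concentration up to a stopping time}

For an edge $e=(c,s')$, define
\[
x_e=\wt d_c\sqrt{P_e}\,|V(s')-z_c|,\qquad U_t=\sum_{e=(c,s'):\,c\le t}x_e^{3/2}.
\]
The weights of step $h$ are $\mathcal F_h$-measurable. Since $P_e^{3/4}\le p^{-1/4}P_e$,
\begin{equation}\label{eq:U}
U_h-U_{h-1}\le p^{-1/4}\sum_{c\text{ of step }h}\wt d_c^{\,3/2}P_c|V-z_c|^{3/2}\le p^{-1/4}.
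\end{equation}
Let $\tau$ be the first $t$ with $U_t>24p^{-1/4}$, or $\tau=H$ if there is none. Then $\{\tau\ge h\}\in\mathcal F_h$, and always $U_\tau\le\bar U:=25p^{-1/4}$.

\begin{lemma}\label{lem:stopped}
For each cell $c$ of step $h$, let $w_c\in[-1,1]$ be $\mathcal F_h$-measurable. On $E$, outside an event of probability $2e^{-D}$,
\[
\Big|\sum_{c\le\tau}\wt d_cw_c\xi_c\Big|\le35\sqrt{\iota\Psi/N}.
\]
\end{lemma}

\begin{proof}
Put $G=\bar U^{2/3}D^{1/3}=25^{2/3}\sqrt\Psi$ and $\eta=G/D$. The sum equals
\[
\sum_{e=(c,s'):\,c\le\tau}w_c\,\wt d_c\,(\wt P_e-P_e)\,(V(s')-z_c).
\]
Call $e$ \emph{heavy} if $x_e>\eta$ and \emph{light} otherwise. Over the first $\tau$ steps,
\[
\sum_{e\text{ heavy}}x_e\le\bar U\eta^{-1/2}=G,\qquad \sum_{e\text{ light}}x_e^2\le\bar U\eta^{1/2}=G^2/D .
\]
By (ii), the heavy edges contribute at most $G\sqrt{3\iota/N}$ on $E$.

For the light edges, let $f_c(s')=\wt d_c(V(s')-z_c)$ if $(c,s')$ is a light edge, and $f_c(s')=0$ otherwise. Then $|f_c|\le\eta/\sqrt p$. Their contribution is the sum, over steps $h$ and episodes $i$, of
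\[
\mathbf 1\{\tau\ge h,\ n_c\ge N\}\,\frac{w_c}{n_c}\big(f_c(s^{(i)}_{h+1})-P_cf_c\big),\qquad c=(h,s_h^{(i)},a_h^{(i)}).
\]
Order these terms by step, and within a step reveal the next states one at a time. The terms are martingale differences bounded by $2\eta/(N\sqrt p)$. Their conditional variances sum to at most $\sum_{c\le\tau}P_cf_c^2/N\le G^2/(DN)$. By Lemma~\ref{lem:freedman}, with probability at least $1-2e^{-D}$ their sum has absolute value at most
\[
\frac{\sqrt2\,G}{\sqrt N}+\frac{4G}{3N\sqrt p}\le\frac{2G}{\sqrt N}.
\]
The two contributions add up to at most $4G\sqrt{\iota/N}\le35\sqrt{\iota\Psi/N}$.
\end{proof}

\subsection{The process does not stop early}\label{app:close}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each $\pi\in\Pi$, apply Lemma~\ref{lem:stopped} twice: with $w_c=1$, and with $w_c=u_c$ from \eqref{eq:u}. The event $E$ and all these bounds hold with probability at least $1-\delta/2-4|\Pi|e^{-D}\ge1-\delta$. Assume that they do.

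By \eqref{eq:nontrivial}, $35\sqrt{\iota\Psi/N}\le1$. Lemma~\ref{lem:potential} holds for every realization and every $t$, so it gives $W_\tau\le4$. Next, $|z_c-y_c|\le P_c|V-y_c|$. The triangle inequality in $L_{3/2}(P_c)$ and (ii) therefore give
\[
P_c|V-z_c|^{3/2}\le2^{3/2}P_c|V-y_c|^{3/2}\le6\,\wt P_c|V-y_c|^{3/2}.
\]
With \eqref{eq:U}, this yields $U_\tau\le6p^{-1/4}W_\tau\le24p^{-1/4}$. Hence the threshold was never crossed, and $\tau=H$. The bound for $w_c=1$ now controls the whole sum in \eqref{eq:reduce}.
\end{proof}

\subsection{Pruning rare transitions}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
We may assume that $nd_mp$ is a large multiple of $\iota$, since the bound is trivial otherwise. Split the episodes into two parts of size at least $n/3$. By Lemma~\ref{lem:chernoff}, with probability at least $1-\delta$ the empirical law from the first part has two properties in every relevant cell. Probabilities of at least $p/4$ are estimated within a factor $1\pm0.1$. Smaller ones are estimated below $p/2$. Condition on such a first part.

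Let $\mathcal T_c$ be the set of successors with empirical probability at least $p/2$. It contains every $s'$ with $P_c(s')\ge p$ and none with $P_c(s')<p/4$. Call $c$ \emph{regular} if $\mathcal T_c$ has empirical mass at least $1/2$. Then $P_c(\mathcal T_c)\ge0.45$ in regular relevant cells, and $P_c(\mathcal T_c)\le0.56$ in the other relevant cells.

Define an MDP $M^\circ$ as follows. A regular cell has the law $P_c(\cdot\,|\,\mathcal T_c)$. Every other cell leads to a new absorbing state with zero reward. Runs of $\pi\in\Pi$ in $M$ and $M^\circ$ can be coupled until the run in $M$ moves outside $\mathcal T_c$ or visits an irregular cell. These events have probabilities at most $\rho$ and $\rho/0.44$. So the normalized values differ by at most $4\rho$.

From the second part, retain the transitions from regular cells $c$ into $\mathcal T_c$. Estimate the transitions of $M^\circ$ from these, and the rewards and initial law from the whole second part. Let $n_c$ count retained transitions, and let $\mathcal F_h$ also record which transitions of step $h$ are retained. Given $\mathcal F_h$, the retained next states are independent with the laws of $M^\circ$. In a regular relevant cell, $n_c$ is binomial with mean at least $0.15\,nd_m$. The transitions of irregular cells are known. These are the only properties of the transition data used in Sections~\ref{app:event}--\ref{app:close}. That proof therefore applies to $M^\circ$, with $N=nd_m/20$ and with $p/4$ in place of $p$.
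\end{proof}

\section{Proof of the lower bounds: Theorems~\ref{thm:lower} and~\ref{thm:learnlower}}

\subsection{A walk that amplifies bias}

Fix an integer $k\ge2$ and a \emph{rate} $\lambda\in(0,1]$. The \emph{walk with bias $\beta$} starts uniformly on $\{1,\dots,k\}$. At each step it moves up, moves down, or stays, with probabilities $\lambda(1+\beta)/2$, $\lambda(1-\beta)/2$ and $1-\lambda$. A move out of the range leaves it in place. For $\beta=0$ it is uniform at all times. Let $\phi(x)=-\cos(\pi(x-\frac12)/k)$.

\begin{lemma}\label{lem:walk}
Let $0\le\beta\le1/k$. Then $0\le\E\phi(X_t)\le k\beta$ for all $t$, and $\E\phi(X_t)\ge k\beta/250$ for $t\ge k^2/\lambda$.
\end{lemma}

\begin{proof}
Put $\alpha=\pi/k$, $g=\lambda(1-\cos\alpha)\in(0,1]$ and $w_t=\E\sin(\alpha(X_t-\frac12))\in[0,1]$. Since $\phi(0)=\phi(1)$ and $\phi(k+1)=\phi(k)$, the addition formulas give
\[
\E\phi(X_{t+1})=(1-g)\,\E\phi(X_t)+\lambda\beta w_t\sin\alpha,\qquad\E\phi(X_0)=0 .
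\]
Also $\lambda\sin\alpha/g=\cot(\alpha/2)\in[k/2,k]$. The first claim follows.

The stationary law $\varpi(x)$ is proportional to $((1+\beta)/(1-\beta))^x$. Any two of its values are within a factor $(1+\frac2{k-1})^{k-1}\le e^2$. So the initial law is at least $e^{-2}\varpi$, and the walk preserves this inequality. Hence $\Prob(X_t=x)\ge e^{-4}/k$ for all $t$ and $x$. Since $\sum_x\sin(\alpha(x-\frac12))=1/\sin(\alpha/2)\ge2k/\pi$, we get $w_t\ge2e^{-4}/\pi$. For $t\ge k^2/\lambda$ we have $gt\ge2$, and so
\[
\E\phi(X_t)\ge\beta\cdot\frac k2\cdot(1-e^{-2})\cdot\frac{2e^{-4}}\pi\ge\frac{k\beta}{250}.\qedhere
\]
\end{proof}

A \emph{program} is a layered Markov chain with one start node and two output nodes, $+1$ and $-1$. Its length is its number of transitions, and its width is the size of its largest layer. A \emph{coin node} makes one step of a walk with rate $\lambda$. All other nodes have fixed laws whose nonzero probabilities are at least $1/4$. Let $\kappa=1/500$.

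\begin{lemma}\label{lem:program}
Let $k_1,\dots,k_L\ge2$ be powers of two, with product $K$. There is a program with width at most $k_1+2\sum_{j\ge2}k_j$, length at most $2^LK^3/(\lambda k_1)$, and at most $2K^3/\lambda$ coin nodes, such that:
\begin{enumerate}
\itemsep0pt
\item if every coin has bias $\beta\in[0,1/K]$, the mean output lies in $[\kappa^LK\beta,\,K\beta]$;
\item if every coin has bias $0$, each node is visited with probability at least $1/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $L=1$, generate a uniform site with $\log_2k_1$ fair branchings. Run the walk for $\lceil k_1^2/\lambda\rceil$ steps, using one coin node for each time and site. From the final site $x$, output a sign with mean $\phi(x)/2$. The length is at most $2k_1^2/\lambda$, and the claims follow from Lemma~\ref{lem:walk}.

Now let $\mathcal P$ be the program for $k_1,\dots,k_{L-1}$. Let $\ell$ be its length and let $k=k_L$. We run the same procedure on $k$ sites, with rate $1$ and $k^2$ steps, but take each direction from the output of a fresh copy of $\mathcal P$.

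To keep the width small, the sites take turns. Each site $x$ has a \emph{waiting} node and a \emph{done} node. One step of the walk consists of $k$ slots of length $\ell$. In slot $x$, the waiting node of $x$ is the start of a copy of $\mathcal P$. The outputs $\pm1$ of that copy are the done nodes of the sites $x\pm1$, clipped to the range. All other waiting and done nodes are carried forward unchanged. After the last slot, the done nodes become the waiting nodes. We delete unreachable nodes.

Only one copy of $\mathcal P$ is present in each layer, so the width grows by at most $2k$. The length is $\log_2k+k^3\ell+1\le2k^3\ell$. The number of coin nodes is multiplied by $k^3$. The bias of the new walk is the mean output of $\mathcal P$, which is at most $K\beta/k\le1/k$. So Lemma~\ref{lem:walk} gives the first claim. At bias $0$, a waiting node has probability $1/k$, a done node at least $1/(2k)$, and a node inside a copy at least $(1/k)(k/K)$. The initial branching nodes and the outputs have probability at least $1/k$. This gives the second claim.
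\end{proof}

\subsection{Two families of hard instances}

Fix $\beta\in(0,1/K]$. Both families consist of MDPs $M_\theta$ indexed by $\theta\in[-1,1]^m$. The states of step $h$ are the nodes of layer $h$ of a program of length $\ell\le H/2$. Any further states are unreachable self-loops. The two outputs are absorbing. The only reward is $1$ per step in the output $+1$, for a total of $R=H-\ell\ge H/2$. Actions have no effect except as stated below.

\textbf{Family I.} Use Lemma~\ref{lem:program} with $\lambda=4p$, and number the coin nodes $1,\dots,m$. At node $j$, action $1$ has bias $\theta_j\beta$, action $2$ has bias $-\theta_j\beta$, and all other actions have bias $0$. For $\sigma\in\{\pm1\}^m$, the policy $\pi_\sigma$ plays action $2$ at the nodes with $\sigma_j=-1$, and action $1$ everywhere else.

Assume $d_m\le1/(AK)$. At a state that has probability $q\ge1/K$ under zero bias, $\mu$ plays each action other than $3$ with probability $d_m/q$, and action $3$ otherwise. The biases of actions $1$ and $2$ cancel, so this state has probability $q$ under $\mu$ for every $\theta$. Thus actions $1$ and $2$ have occupancy exactly $d_m$, and all actions have occupancy at least $d_m$.

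\textbf{Family II.} Let $B=\lfloor1/(5p)\rfloor$ and $\lambda=4pB\in[2/5,4/5]$. Take the program with $L=1$ and $k_1=K$, and replace each step of its walk by two transitions. Each coin node owns $B$ coordinates $j$, and each coordinate has two \emph{leaves} $(j,\pm1)$.

Under action $1$, a coin node moves to each of its leaves $(j,\varsigma)$ with probability $2p(1+\varsigma\theta_j\beta)$. Under the other actions this probability is $2p$. With the remaining probability $1-\lambda$, it moves to an idle node, which returns to the same site. At the leaf $(j,\varsigma)$, action $1$ moves the walk by $\varsigma$ and action $2$ moves it by $-\varsigma$. The other actions move it by a fair sign. The policy $\pi_\sigma$ plays action $2$ at the leaves with $\sigma_j=-1$, and action $1$ everywhere else. The width is at most $K(2B+1)\le K/p$, and the length is at most $4K^2/\lambda\le10K^2$.

Assume $d_m\le p/(AK)$. At coin nodes, $\mu$ plays action $1$ with probability $Kd_m$ and divides the rest evenly. Elsewhere it is uniform. Under $\mu$ the sites follow the unbiased walk, so action $1$ has occupancy exactly $d_m$ at each coin node. Every reachable state has probability at least $p/K$, so every reachable cell has occupancy at least $d_m$.

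\textbf{Common properties.} Let $\Pi=\{\pi_\sigma\}$, so that $|\Pi|=2^m$. Since $\beta\le1/2$ and $p\le1/5$, both families have $(M_\theta,\mu)\in\mathcal M(p,d_m)$. Both have $2pm\le K^3$. A coordinate $\theta_j$ affects at most two cells, both at the same step and state. In each of them it changes two outcomes from probability $2p$ to $2p(1\pm\theta_j\beta)$, before equal successors are merged. We obtain:
\begin{enumerate}
\itemsep1pt
\item[(P1)] Each transition probability is affine in a single coordinate of $\theta$, or constant.
\item[(P2)] The KL divergence of one episode of $\mu$ in $M_\theta$ from one in $M_0$ is at most $8pm\beta^2d_m\le4K^3\beta^2d_m$.
\item[(P3)] Over the cells of a deterministic policy, $\sum_c\chi^3(P^\theta_c\|P^0_c)\le4p\beta^3\sum_j|\theta_j|^3$.
\item[(P4)] For $\theta\in\{\pm1\}^m$, every step of the walk has bias $\beta$ under $\pi_\theta$. So its value in $M_\theta$ is at least $R/2+\kappa^LHK\beta/4$.
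\item[(P5)] In $M_0$, every policy of $\Pi$ has value $R/2$. In Family~I, every policy does.
\end{enumerate}

\subsection{The information argument}

\begin{lemma}\label{lem:bayes}
Consider any learner for Family~I, or any learner with output in $\Pi$ for Family~II. For a suitable $\beta$ and uniform $\theta\in\{\pm1\}^m$,
\[
\E\big[v^{\pi_\theta}_{M_\theta}-v^{\wh\pi}_{M_\theta}\big]\ge c_0^LH\min\big\{1,\ K/\sqrt{pnd_m}\big\}.
\]
\end{lemma}

\begin{proof}
By (P1) the likelihood factorizes, so the coordinates of $\theta$ are independent given the data. Let $b=\E[\theta\,|\,\text{data}]$. Pinsker's inequality and (P2) bound the mutual information on both sides:
\[
\tfrac12\,\E\sum_jb_j^2\le I(\theta;\text{data})\le4nd_mK^3\beta^2 .
\]
The probability of a trajectory contains at most one factor involving each $\theta_j$, and this factor is affine. So, given the data and the learner's randomness, the expected value of $\wh\pi$ in $M_\theta$ equals its value in $M_b$.

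In Family~I, this is at most the value in $M_b$ of some deterministic Markov policy. In Family~II, $\wh\pi$ is itself such a policy and lies in $\Pi$. Apply Lemma~\ref{lem:sim} to $M_b$ and $M_0$. By (P3), (P5), $|b_j|\le1$ and Jensen's inequality,
\[
\E\, v^{\wh\pi}_{M_\theta}\le\frac R2+3H\Big(4p\beta^3\,\E\sum_jb_j^2\Big)^{1/3}\le\frac R2+6HK\beta\,(4pnd_m\beta^2)^{1/3}.
\]
Choose $\beta=\min\{1/K,\ (\kappa^L/48)^{3/2}(4pnd_m)^{-1/2}\}$. The last term is then at most $\kappa^LHK\beta/8$. By (P4), the expected gap is at least $\kappa^LHK\beta/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use Family~II, and let $K$ be the largest power of two with $K^3\le2pD$ and $K^2\le H/20$. The hypotheses give $K\ge2$, $m\le D$, length at most $H/2$, width at most $S$, and $d_m\le p/(AK)$. Moreover $K^2/p\ge\Psi(D)/80$. Given an estimator, let $\wh\pi$ maximize it over $\Pi$. The claim follows from \eqref{eq:erm} and Lemma~\ref{lem:bayes}.
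\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learnlower}]
Both parts use Family~I.

\emph{Part 1.} Take $L=1$, and let $K$ be the largest power of two with $K^3\le2pD$. Then $2\le K\le S$, $m\le D$, and the length is at most $K^2/(2p)\le H/2$. Since $K^2/p\ge(D^2/p)^{1/3}/4$, Lemma~\ref{lem:bayes} gives the claim.

\emph{Part 2.} Let $k_1$ be the largest power of two that is at most $S/2$, and put $\ell_1=2k_1^2/\lambda\le H/8$. Let $k$ be the largest power of two that is at most $y=S/(4\log_2H)$. Since $y\ge2$, we have $k\ge\max\{2,y/2\}\ge\sqrt y$. For $j=2,3,\dots$, let $k_j$ be the largest power of two in $[2,k]$ with $\ell_j:=2k_j^3\ell_{j-1}\le H/2$. Stop when there is none, and let $L$ be the last index.

Then $H/32<\ell_L\le H/2$, and $\ell_L$ is the length bound of Lemma~\ref{lem:program}. A level $j\ge2$ with $k_j<k$ has $\ell_j>H/16$ and is therefore the last. So $L\le2+\log H/(3\log k)\le L_0$. Also $L-1\le\log_2H$, so the width is at most $S/2+2k\log_2H\le S$. Finally, $K^3=2^{-L}\lambda k_1\ell_L$ gives
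\[
2^{-L}pSH/32\le K^3\le HS .
\]
The upper bound implies $d_m\le1/(AK)$. The lower bound and Lemma~\ref{lem:bayes} prove the claim, after adjusting $c_0$.
\end{proof}

\section{Proof for stationary transitions: Theorem~\ref{thm:stationary}}

\subsection{Upper bounds}

Divide the rewards by $H$ and write $P_{sa}=P(\cdot|s,a)$. Fix a starting point $o$. This is a step and a state in the finite-horizon model, and a state in the discounted model. Let $d_h(s,a)$ be the occupancies from $o$. In the discounted model, count time from $0$ and let $d(s,a)=\sum_{t\ge0}\gamma^td_t(s,a)$. In the two models respectively, define
\[
f_{sa}=\sum_hd_h(s,a)\,(V_{h+1}-P_{sa}V_{h+1}),\qquad f_{sa}=\gamma\,d(s,a)\,(V-P_{sa}V).
\]
Let $Z_o=\sum_{s,a}\wh P_{sa}f_{sa}$ and $\sigma_o^2=\sum_{s,a}P_{sa}f_{sa}^2$. Expand $\wh V(o)-V(o)$ along the true occupancies and substitute $\wh V=V+(\wh V-V)$. This gives
\[
|\wh V(o)-V(o)-Z_o|\le H\max_{s,a}\|\wh P_{sa}-P_{sa}\|_1\,\|\wh V-V\|_\infty .
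\]
Since $pH\ge1$, we have $\Gamma\ge H^2/p$ and $N\ge100\,\iota H^2/p$. By Lemma~\ref{lem:chernoff}, with probability at least $1-\delta/2$ all rows satisfy $\|\wh P_{sa}-P_{sa}\|_1\le\sqrt{3\iota/(Np)}\le1/(2H)$.

Next, $P_{sa}f_{sa}=0$, and $|f_{sa}|\le\sigma_o/\sqrt p$ on the support of $P_{sa}$. By Lemma~\ref{lem:freedman}, with probability at least $1-\delta/2$, $|Z_o|\le2\sigma_o\sqrt{\iota/N}$ for all $o$. Hence $\|\wh V-V\|_\infty\le4\max_o\sigma_o\sqrt{\iota/N}$. It remains to show that $\sigma_o^2\le6\Gamma/H^2$.

\emph{Finite horizon.} For $e=(s,a,s')$, let $x_{h,e}=d_h(s,a)\sqrt{P_{sa}(s')}\,|V_{h+1}(s')-P_{sa}V_{h+1}|$. Lemma~\ref{lem:law}, applied from $o$, gives $\sum_{h,e}x_{h,e}^{3/2}\le2p^{-1/4}$. By H\"older's inequality,
\[
\sigma_o^2\le\sum_e\Big(\sum_hx_{h,e}\Big)^2\le H^{2/3}\sum_e\Big(\sum_hx_{h,e}^{3/2}\Big)^{4/3}\le H^{2/3}\big(2p^{-1/4}\big)^{4/3}\le3H^{2/3}p^{-1/3}.
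\]

\emph{Discounted.} Let $z_{sa}=P_{sa}V$. Let $\varphi:[0,1]\to[0,1]$ be convex and $2$-Lipschitz, and put $F_t=\E\varphi(V(s_t))$. Since $|r(s,a)+\gamma z_{sa}-z_{sa}|\le1/H$, Jensen's inequality gives $\E\varphi(z_{s_ta_t})\ge F_t-2/H$. Therefore
\[
\sum_{s,a}d(s,a)\big[P_{sa}\varphi(V)-\varphi(z_{sa})\big]\le\sum_{t\ge0}\gamma^t\,(F_{t+1}-F_t+2/H)\le3 .
\]
Every term on the left is nonnegative. Let $\nu_{sa}^2=P_{sa}(V-z_{sa})^2$. The choice $\varphi(x)=x^2$ gives $\sum d(s,a)\nu_{sa}^2\le3$. By Cauchy--Schwarz, $\sum d(s,a)\nu_{sa}\le\sqrt{3H}$.

For a fixed pair, the choice $\varphi(x)=|x-z_{sa}|$ gives $d(s,a)P_{sa}|V-z_{sa}|\le3$. On the support of $P_{sa}$ we have $|V-z_{sa}|\le\nu_{sa}/\sqrt p$, which implies $\nu_{sa}\le P_{sa}|V-z_{sa}|/\sqrt p$. So $d(s,a)\nu_{sa}\le3/\sqrt p$. Combining the two bounds,
\[
\sigma_o^2\le\sum_{s,a}\big(d(s,a)\nu_{sa}\big)^2\le\frac3{\sqrt p}\sqrt{3H}\le6\sqrt{H/p}.
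\]

\subsection{Lower bounds}

Let $\lambda=4p$. In each model we build two instances, from the walks on $k$ sites with biases $0$ and $\beta$. Their unnormalized values will differ by at least $c_0Hk\beta$. Take $\beta=3\epsilon/(c_0Hk)$, which is at most $1/k$ because $H\ge C$. An estimator that is $\epsilon$-accurate with probability $3/4$ distinguishes the two instances. By Pinsker's inequality, the KL divergence between their data laws must then be at least $1/2$.

\emph{Discounted.} Let $k=\lfloor\sqrt{\lambda H}\rfloor$. The states are the sites, and site $x$ has reward $(1+\phi(x))/2$. The policy always plays one action, which performs the walk. The other actions are self-loops. By Lemma~\ref{lem:walk}, the values differ by at least $\frac12\sum_{t\ge H}\gamma^tk\beta/250\ge c_0Hk\beta$. The divergence is at most $Nk\lambda\beta^2$. So $N$ is at least a constant times $H^2k/(\lambda\epsilon^2)$, which has order $H^{5/2}p^{-1/2}/\epsilon^2$.

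\emph{Finite horizon.} Let $k=\lfloor(\lambda H/18)^{1/3}\rfloor$. The MDP has a waiting state and a done state for each site, one coin state, three outcome states, and two outputs. Only the output $+1$ has a reward, equal to $1$. One action at the coin state leads to the outcomes up, down and stay, with the probabilities of the walk. All other actions move deterministically, and each state can be chosen as the destination. The initial law is uniform on the waiting states.

The policy simulates $\lceil k^2/\lambda\rceil$ steps of the walk, with the sites taking turns. In the slot of site $x$, it moves from the waiting state of $x$ to the coin state and draws an outcome. It then moves to the done state of the resulting site. The time identifies $x$, so this policy is Markov. In the other states it stays in place. After $k$ slots, it moves from each done state to the corresponding waiting state. At the end, it moves from site $x$ to a random output with mean $\phi(x)/2$ and remains there.

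This takes at most $9k^3/\lambda\le H/2$ steps. By Lemma~\ref{lem:walk}, the values differ by at least $Hk\beta/2000$. Only one state-action pair depends on $\beta$, so the divergence is at most $N\lambda\beta^2$. So $N$ is at least a constant times $H^2k^2/(\lambda\epsilon^2)$, which has order $H^{8/3}p^{-1/3}/\epsilon^2$. \qed

\end{document}
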